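# Beyond the Curse of Detail: ReLU Circuits Determine the Sub-quadratic Sample Complexity of Wide Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling arguments estimate the sample complexity of a Bayesian neural network by guessing a few feature learning patterns and keeping the cheapest. They leave open whether a better pattern was missed, and whether the estimated number of samples suffices. We answer both questions for fully connected networks of any fixed depth, when the sample size lies below both the smallest width and the squared input dimension. We assume standard scaling with biases, polynomial widths, a smooth activation such as erf, tanh or GELU, a fixed positive ridge, and well-spread inputs such as those on the sphere or the Boolean cube.

For **every** bounded target, the sample complexity of the posterior mean is the least weight decay of an explicit ReLU circuit approximating the target, up to logarithmic factors and the dependence on accuracy. The circuit involves neither the activation nor the ridge. The proof rests on a two-sided description of the kernels that the prior can produce with a given exponentially small probability. As applications, we determine the exponents for a target with polynomially many features and for a compositional target, and we correct a prediction for three-layer networks.

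## 1 Introduction

How many examples does a deep network need in order to learn a given function? Exact theories tend to answer this question one model at a time. Rubin, Davidovich and Ringel (2025) call this difficulty the curse of detail, and propose computing only scaling exponents. They bound the sample complexity from below by the negative log prior probability of aligning with the target. They then estimate this quantity by a variational energy, evaluated on three patterns: a neuron may remain a Gaussian process (GP), change its covariance, or specialize to a feature. Heuristic rules carry the result from layer to layer.

For this to become a theory, three things must hold. The lower bound must be attained, no unlisted pattern may be cheaper, and details such as the activation must drop out.

Existing results do not establish these points.

- For kernel methods on the sphere the learnable targets are known exactly (Ghorbani et al., 2021), but there is no feature learning.
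- Large deviation principles for deep networks hold the input space fixed (Andreis et al., 2026; Papagiannouli et al., 2026). Joint limits have been treated perturbatively for shaped activations (Hanin and Jiang, 2026).
- Statistical mechanics describes specialization for matched teachers (Barbier et al., 2026) and outlier neurons in mean-field scaling (van Meegen and Sompolinsky, 2025). It also describes condensed units in one hidden layer (Baglioni et al., 2026).
- The closest theorem is due to Vaintrob and Hänni (2026). In mean-field scaling, they show that a target is learnable from polynomially many samples exactly when a network of polynomial size approximates it. Their equivalence loses polynomial factors, so it does not determine exponents.

We prove an equivalence that loses only logarithms. It holds under the assumptions of Sec. 2, for sample sizes up to $\min(N,d^2)$ divided by a polylogarithm. Here $N$ is the smallest width and $d$ the input dimension. Our main results are:

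1. **Sample complexity of every target.** The posterior mean learns a bounded target from about $P$ samples if and only if a ReLU circuit of energy about $P$ approximates it (Theorem 1). In particular, all admissible activations have the same exponents.
2. **Completeness of the patterns.** Outside prior probability of order $e^{-B}$, the kernels of the network are dominated by those of a circuit of energy about $B$. Conversely, GP and specialized neurons realize every such circuit at that cost (Theorem 2).
3. **Exact exponents.** A quadratic target with $2r$ equally important directions needs about $\sqrt{Ndr}$ samples at every depth. The three-layer law $(N_1N_2d)^{1/3}$ of Rubin et al. is exact for a compositional target, while their cubic target needs about $\sqrt{Nd}$ samples (Theorem 3).

All proofs are in the supplementary material.

## 2 Setup

Fix a depth $L\ge2$, a ridge $\kappa>0$ and a constant $c_0\ge3$. The network is

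$$
\Phi_0(x)=\frac{x}{\sqrt d},\qquad h^l=b^l+W^l\Phi_{l-1},\qquad \Phi_l=\frac{\sigma(h^l)}{\sqrt{N_l}}\quad(1\le l<L),\qquad f=b^L+w^L\cdot\Phi_{L-1}.
$$

Under the prior, all weights and biases are independent standard Gaussians. Given layer $l$, the next pre-activations are independent GPs with kernel

$$K_l(x,x')=1+\Phi_l(x)\cdot\Phi_l(x').$$

We make four assumptions.

- **Activation.** $\sigma''$ is a nonzero Schwartz function. This covers erf, tanh, softplus, GELU and SiLU.
- **Widths.** $d\le N_l\le d^{c_0}$. We set $N=\min_lN_l$ and $n=\min(N,d^2)$.
- **Inputs.** $|x|^2=d$, and $\mathbb E\exp((v\cdot x)^2/c_0)\le2$ for all unit $v$. Also $\operatorname{Var}(x^\top Mx)\le c_0\|M\|_F^2$ for all matrices $M$. The uniform laws on the sphere and on $\{\pm1\}^d$ qualify for a suitable $c_0$.
- **Target.** $y$ is any measurable function with $|y|\le\log^{c_0}d$.

Compared with Rubin et al., we include biases and use inputs of fixed norm.

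Given $P$ independent inputs, the posterior has density proportional to $\exp\big(-\frac1{2\kappa}\sum_{\mu\le P}(f(x_\mu)-y(x_\mu))^2\big)$ with respect to the prior. Let $\bar f$ be the posterior mean. Its test error is

$$\mathcal R(P)=\mathbb E\,\|\bar f-y\|_{L^2}^2,$$

where the expectation is over the training set.

Throughout, $d$ is large. Constants $c,C>0$ depend only on $L,\sigma,\kappa,c_0$. The symbol $\Lambda$ denotes a factor $C\log^Cd$, and $a\lesssim b$ means $a\le\Lambda b$. These factors may change between occurrences.

## 3 Circuit Energy and Sample Complexity

Write $u_+=\max(u,0)$. Given matrices $U_1,\dots,U_{L-1}$, each with any finite number of rows, define a *stream* by

$$
z_0(x)=\frac{(1,x)}{\sqrt d},\qquad z_l=\Big(z_{l-1},\ \frac{(U_lz_{l-1})_+}{\sqrt{N_l}}\Big).
$$

The new coordinates of $z_l$ are the *gates* of layer $l$. The kernel of the stream is $Z_l(x,x')=z_l(x)\cdot z_l(x')$, and its *hidden energy* is $\sum_l\|U_l\|_F^2$.

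A *circuit* is a function $g=a_0+a\cdot z_{L-1}$. Its energy is

$$E(g)=\sum_{l}\|U_l\|_F^2+a_0^2+|a|^2 .$$

This is the weight decay of a ReLU network with skip connections. The widths enter only as the prices of the layers. The best error available with energy $B$ is

$$\mathcal A(B)=\inf\{\|g-y\|_{L^2}^2:\ E(g)\le B\}.$$

**Theorem 1.** *Under the assumptions of Sec. 2, the following hold for all $1\le P\le n/\Lambda$.*

*(a) For every $1\le B\le P$,*
$$\mathcal R(P)\le\Lambda\Big(\mathcal A(B)+\frac BP+\sqrt{\frac PN}\Big).$$

*(b) For every integer $k\ge1$,*
$$\mathcal A(\Lambda kP)\le8\,\mathcal R(P)+\Lambda\Big(\frac1k+\frac Pn\Big).$$

For $0<\epsilon<1$, let $P_*(\epsilon)$ be the least $P\ge1$ with $\mathcal R(P)\le\epsilon$. Let $E_*(\epsilon)$ be the infimum of those $B\ge1$ with $\mathcal A(B)\le\epsilon$. Theorem 1 gives

$$\frac{\epsilon}{\Lambda}\,E_*(10\epsilon)\ \le\ P_*(\epsilon)\ \le\ \frac{\Lambda}{\epsilon}\,E_*(\epsilon/\Lambda),$$

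whenever the right-hand side is at most $\epsilon^2n/\Lambda$.

The terms $\|U_l\|_F^2$ correspond to the layer costs $\Delta_l$ of Rubin et al., and $|a|^2$ to their readout cost $a_y$. Here the circuit must approximate the target, which is stronger than aligning with it, and the minimum runs over all circuits.

Since $\mathcal A$ involves neither $\sigma$ nor $\kappa$, we can apply (b) to one network with $k=\lceil1/\epsilon\rceil$, and then apply (a) to another.

**Corollary.** *Consider two networks as in Sec. 2, with the same widths and possibly different activations and ridges. Let $\mathcal R$ and $\mathcal R'$ be their errors on the same target. For $0<\epsilon<1$,*
$$\mathcal R'(P')\lesssim\mathcal R(P)+\epsilon\qquad\text{whenever}\qquad\Lambda P/\epsilon^2\le P'\le\epsilon^2n/\Lambda.$$

## 4 Feature Learning Patterns and Their Propagation

Theorem 1 follows from a statement about the prior alone. Draw $n$ independent inputs, and regard kernels as $n\times n$ matrices. Let $\mathbf 1$ be the all-ones matrix and $\preceq$ the positive semidefinite order.

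**Theorem 2.** *Under the assumptions of Sec. 2, the following hold with probability at least $1-d^{-10}$ over the inputs.*

*(a) Let $1\le B\le N$. With prior probability at least $1-Ce^{-B}$, there is a stream of hidden energy at most $\Lambda B$ such that*
$$K_l\preceq\Lambda(\mathbf 1+Z_l+I)\qquad\text{for all }l.$$

*(b) Let $1\le B\le N/\Lambda$, and fix a stream of hidden energy at most $B$. With prior probability at least $e^{-\Lambda B}$,*
$$Z_l\preceq\Lambda(K_l+I)\qquad\text{for all }l.$$

> **Propagation rule.** With budget $B$, layer $l$ passes on the features it receives. It also adds the kernel $N_l^{-1}\sum_i(u_i)_+\otimes(u_i)_+$, for any incoming features $u_i$ whose squared reproducing-kernel norms sum to at most $B$. Up to logarithmic factors and a ridge, it can do nothing more.

Part (a) places no restriction on how a rare configuration of weights arises. The construction in part (b) only shifts the means of pre-activations. In this regime, therefore, covariance changes, correlations between neurons and non-Gaussian patterns cannot improve any exponent.

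The ReLU appears for two reasons. Shifting a smooth neuron changes its output by a combination of ReLUs whose total weight is proportional to the shift. Conversely, dilations of any admissible activation reproduce a ReLU, at equal cost for each of logarithmically many scales.

## 5 Concrete Examples

Let $x$ be uniform on the sphere of radius $\sqrt d$. Polynomial targets are clipped at $\pm\log^3d$, which changes them in $L^2$ by less than any power of $1/d$.

We say that a target has *threshold* $P_*$ if both of the following hold:

- $\mathcal R(P)\ge c$ for $P\le P_*/\Lambda$;
- $\mathcal R(P)\le1/\log d$ for $\Lambda P_*\le P\le n/\Lambda$.

For $L\ge3$, let $N\le N'$ be the two smallest widths.

**Theorem 3.** *For networks as in Sec. 2, each target below has the stated threshold, provided that threshold is at most $n$.*

| | Target | Depth | Threshold |
|---|---|---|---|
| (i) | $x_1^3-3x_1$ | $L\ge2$ | $\sqrt{Nd}$ |
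| (ii) | $r^{-1/2}\sum_{i\le r}(x_{2i-1}^2-x_{2i}^2)$, with $1\le r\le d/2$ | $L\ge2$ | $\sqrt{Ndr}$ |
| (iii) | $\sin(x_1^2+\dots+x_m^2)$, with $m=\lceil3\log d\rceil$ | $L\ge3$ | $(NN'd)^{1/3}$ |

*For $L=2$, target (iii) has $\mathcal R(P)\ge c$ for all $P\le n/\Lambda$.*

### 5.1 Three-layer Networks

For target (i), the patterns tabulated by Rubin et al. give $\min\{d^3,\sqrt{N_2d},(N_1N_2d)^{1/3}\}$. This agrees with Theorem 3 when $N_2\le N_1$. When the first layer is much narrower, it is cheaper to specialize there and leave the second layer lazy. For example, with $N_1=d^2$ and $N_2=d^3$ their table gives $d^2$, while the threshold in our setting is $d^{3/2}$.

Their cube-root law is the price of two successive nonlinear steps. Target (iii) needs both steps, and for it the law is exact.

### 5.2 Many Features

Rubin et al. list multi-feature interactions and superposition as an open direction. In (ii), the number of features may be a power of $d$. The threshold is attained by giving each direction its own neurons. The lower bound shows that, for this target, neither sharing neurons between directions nor adding layers improves the exponent.

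## 6 Discussion

In the regime studied here, the energy method gives the correct exponents once its list of patterns is replaced by all ReLU circuits. Finding the sample complexity then becomes a deterministic approximation problem, in which the architecture appears only through its widths.

**Limitations.** We do not treat sample sizes above the smallest width, or above $d^2$, where lazy layers supply nonlinear features of their own. The network's activation must be smooth, so ReLU itself is excluded. Vanishing ridge, label noise, mean-field scaling, convolutions and attention remain open.

Our bounds locate thresholds, but do not give sharp constants or full learning curves. They concern equilibrium rather than training time. Finally, evaluating $\mathcal A$ for a particular target requires a circuit lower bound, which can be hard.

## References

- Andreis, Bassetti, Hirsch (2026). LDP for the covariance process in fully connected Gaussian neural networks. arXiv:2505.08062.
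- Baglioni, Corti, Gherardi, Ingrosso, Keup, Pacelli, Rotondo (2026). Two-fluid kernel renormalization. arXiv:2612.35680.
- Barbier, Camilli, Nguyen, Pastore, Skerk (2026). Statistical physics of deep learning. arXiv:2510.24616.
- Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.
- Basteri, Trevisan (2024). Quantitative Gaussian approximation of randomly initialized deep neural networks. *Machine Learning* 113.
- Diaconis, Freedman (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré* 23.
- Eldan, Shamir (2016). The power of depth for feedforward neural networks. *COLT*.
- Ghorbani, Mei, Misiakiewicz, Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Hanin, Jiang (2026). Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860.
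- Neyshabur, Tomioka, Srebro (2015). Norm-based capacity control in neural networks. *COLT*.
- Papagiannouli, Trevisan, Zitto (2026). Beyond NNGP. arXiv:2602.22925.
- Parkinson, Ongie, Willett, Shamir, Srebro (2024). Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.
- Rubin, Davidovich, Ringel (2025). Mitigating the curse of detail. arXiv:2512.04165.
- Srebro, Sridharan, Tewari (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Vaintrob, Hänni (2026). Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735.
- van Meegen, Sompolinsky (2025). Coding schemes in neural networks learning classification tasks. *Nat. Commun.* 16.
- Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

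---

# Supplementary Material

## A Conventions and Input Geometry

Let $X=(x_1,\dots,x_n)$. Functions on $X$ are row vectors, and $\|\cdot\|_p$ is the unnormalized $\ell^p$ norm. Feature maps are matrices with $n$ columns. We write $g^{\otimes2}=g^\top g$, and $G$ denotes a standard Gaussian scalar. The entrywise product $\circ$ with a positive semidefinite matrix preserves $\preceq$, by Schur's theorem.

For a feature map $z$ with kernel $Z=z^\top z$, define

$$\|F\|_z=\|F(Z+I)^{-1/2}\|_{\rm op}\le\|F\|_{\rm op}.$$

Then $\|F\|_z\le t$ is equivalent to $F^\top F\preceq t^2(Z+I)$. In that case, taking $R=F(Z+I)^{-1}$ and $A=Rz^\top$ gives

$$F=Az+R,\qquad\|A\|_{\rm op},\ \|R\|_{\rm op}\le t.\tag{1}$$

We also use the norm

$$\|g\|_*=\min\{\sqrt d\,\|g_1\|_\infty+\|g_2\|_2:\ g=g_1+g_2\},$$

which is monotone in $|g|$. Since $n\le d^2$, the definition gives

$$
\begin{gathered}
\|g\|_\infty\le\|g\|_4\le\|g\|_*,\qquad\|g\|_2\le\sqrt d\,\|g\|_*,\qquad\|gg'\|_2\le\|g\|_*\|g'\|_*,\\
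\|eg\|_2\le\big(\|e\|_\infty+\|e\|_2/\sqrt d\big)\|g\|_*,\qquad\big\|(|g|-\|g\|_*/\sqrt d)_+\big\|_2\le\|g\|_*.
\end{gathered}\tag{2}
$$

Two standard results are used repeatedly.

**Isoperimetry.** Let $\mathcal T$ have standard Gaussian measure at least $1/2$. With probability at least $1-e^{-B}$, a standard Gaussian matrix equals $W'+\Delta$ with $W'\in\mathcal T$ and $\|\Delta\|_F^2\le4B$.

**Rudelson's inequality** (Vershynin, 2012, Theorem 5.48, after whitening). Let $\phi_1,\dots,\phi_J\in\mathbb R^n$ be i.i.d. with $\mathbb E\max_j\|\phi_j\|_2^2\le tJ$. Put $\Sigma=\mathbb E\phi^{\otimes2}$, $\hat\Sigma=J^{-1}\sum_j\phi_j^{\otimes2}$ and $\lambda=Ct\log n$. Then

$$\mathbb E\big\|(\Sigma+\lambda I)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda I)^{-1/2}\big\|_{\rm op}\le0.01.\tag{3}$$

In particular, $\Sigma\preceq2\hat\Sigma+\lambda I$ with probability at least $0.98$.

**Kernel diagonals.** Since $\sigma$ is Lipschitz, $K_l(x,x)\le C(1+K_{l-1}(x,x)\chi^2_{N_l}/N_l)$, with an independent chi-square variable. Hence, under the prior,

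$$\mathbb E\,K_l(x,x)^{2N}\le C^{2N},\qquad\Pr\Big[\max_{l,\ x\in X}K_l(x,x)>C\Big]\le e^{-N}.\tag{4}$$

**Seminorms along a stream.** Let $\mathcal N$ be a seminorm with $\mathcal N(u_+)\le C\mathcal N(u)$. Suppose $\mathcal N(vz_{l-1})\le t|v|$ for all $v$. Then the gates $s_i$ of layer $l$ satisfy the first bound below, and Cauchy–Schwarz gives the second:

$$\sum_i\mathcal N(s_i)^2\le\frac{Ct^2\|U_l\|_F^2}{N_l},\qquad\mathcal N(vz_l)\le t\Big(1+\frac{C\|U_l\|_F}{\sqrt{N_l}}\Big)|v|.\tag{5}$$

**Lemma 1.** *With probability at least $1-d^{-10}$ over $X$, every stream $z$ of hidden energy $\lesssim N$ satisfies:*

1. *$\|g\|_*\lesssim\|g\|_z$ for every function $g$;*
2. *$Z$ has $\lesssim d$ eigenvalues larger than $1$;*
3. *$(Z+I)^{\circ2}\preceq\Lambda(\mathbf 1/d+I)$ and $(Z+I)^{\circ3}\preceq\Lambda I$.*

*Proof.* For $S\subset[n]$ and unit $v$, we have $\mathbb E\exp(\sum_{\mu\in S}(v\cdot x_\mu)^2/c_0)\le2^{|S|}$. Take a union bound over $S$ and over a net of the sphere. Except with probability $d^{-11}$,

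$$\sum_{\mu\in S}(v\cdot x_\mu)^2\le C(d+|S|\log d)\qquad\text{for all }S\text{ and unit }v.$$

For $S=\{\mu:(v\cdot x_\mu)^2>2C\log d\}$, the sum is therefore at most $2Cd$. This shows $\|vz_0\|_*\lesssim|v|$. By (5), $\|vz\|_*\lesssim|v|$, and the gates satisfy $\sum_i\|s_i\|_*^2\lesssim1$. Claim 1 follows from (1). By (2), we also have $\|Z\|_{\rm op}\lesssim d$ and $Z(x,x)\lesssim1$.

Write $Z=Z_0+Z'$, where $Z'=\sum_is_i^{\otimes2}$. The rank of $Z_0$ is at most $d+1$, and $\operatorname{tr}Z'\lesssim d$ by (2). This proves claim 2.

For claim 3, note that $\|\mathbb Exx^\top/d\|_F^2\le C/d$. The vectors $\xi_\mu=(x_\mu x_\mu^\top-\mathbb Exx^\top)/d$ are independent, have norm at most $2$, and have covariance at most $c_0I/d^2$. By the matrix Chernoff bound (Tropp, 2012), their Gram matrix has norm at most $C\log d$, except with probability $d^{-11}$. Together with $\|Z_0\|_{\rm op}\lesssim d$, this gives $Z_0^{\circ2}\preceq\Lambda(\mathbf 1/d+I)$.

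Next, (2) gives

$$\|Z'\circ Z\|_{\rm op}\le\sum_i\sup_{|v|\le1}\|s_i\,(vz)\|_2^2\lesssim1.$$

Since $Z^{\circ2}\preceq Z_0^{\circ2}+2Z'\circ Z$, the first bound of claim 3 follows. Multiplying it entrywise by $Z+I$ gives the second. ∎

In Appendices B and C, we fix inputs for which Lemma 1 holds.

## B Upper Bounds on the Kernels: Proof of Theorem 2(a)

All streams in this appendix have hidden energy $\lesssim N$. Say that a feature map $\Psi$ is *carried* by $z$ if, with $q(x)=|\Psi(x)|^2$,

$$\|\Psi\|_z\lesssim1\qquad\text{and}\qquad\|q-\bar q\|_z\lesssim1\quad\text{for some constant }\bar q\ge0.$$

By Lemma 1, this implies $\|q\|_\infty\lesssim1$ and $\bar q\lesssim1$. For a function $e$ on $\mathbb R$, put $c_e=\mathbb Ee(\sqrt{\bar q}\,G)$.

### B.1 Lazy Neurons

**Lemma 2.** *Let $\Psi$ be carried by $z$, and let $h=w\Psi$ with $w$ standard Gaussian. If $e$ is smooth and $|e^{(j)}(u)|\le t(1+u^2)$ for $0\le j\le4$, then*
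$$\mathbb E(e(h)-c_e)^{\otimes2}\preceq\Lambda t^2(Z+I).$$

*Proof.* We may take $t=1$. Put $K=\Psi^\top\Psi$ and $m_j=\mathbb Ee^{(j)}(h)$. The Gaussian Poincaré inequality gives $\operatorname{Cov}e(h)\preceq K\circ\mathbb Ee'(h)^{\otimes2}$. Applying it three times,

$$\mathbb E(e(h)-c_e)^{\otimes2}\preceq(m_0-c_e)^{\otimes2}+K\circ m_1^{\otimes2}+K^{\circ2}\circ m_2^{\otimes2}+K^{\circ3}\circ\mathbb Ee'''(h)^{\otimes2}.$$

We have $\partial_q\mathbb Ee(\sqrt qG)=\frac12\mathbb Ee''(\sqrt qG)$. So there are constants $|\gamma_j|\lesssim1$ with

$$|m_0-c_e-\gamma_0(q-\bar q)|\lesssim(q-\bar q)^2,\qquad|m_j-\gamma_j|\lesssim|q-\bar q|\quad(j=1,2).$$

We bound the four terms using Lemma 1 and (2).

- Since $\|(q-\bar q)^2\|_2\lesssim1$, we have $\|m_0-c_e\|_z\lesssim1$.
- The second term is the kernel of $\Psi\operatorname{diag}(m_1)$. This map differs from $\gamma_1\Psi$ by $\lesssim1$ in operator norm, because $\|(v\Psi)(q-\bar q)\|_2\lesssim|v|$.
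- The third term is at most $\Lambda(m_2^{\otimes2}/d+I)$. Here $\|m_2/\sqrt d\|_z\lesssim1$, because $1/\sqrt d$ is a coordinate of $z$ and $\|q-\bar q\|_2\lesssim\sqrt d$.
- The fourth term is at most $\Lambda I$. ∎

### B.2 Shifted Neurons

Define a seminorm on $\mathbb R^n$ by

$$\|g\|_{\rm gate}=\inf\Big\{\sum_j|v_j|+\|e\|_2:\ g=\sum_j\pm(v_jz)_++e\Big\},$$

where the sums are finite. Call a smooth function $\psi$ *regular* if

$$|\psi'(0)|+\sum_{j=2}^{10}\|\psi^{(j)}\|_{L^1}\lesssim1.$$

Its derivatives of orders $1$ to $9$ are then $\lesssim1$ everywhere.

**Lemma 3.** *If $\psi$ is regular and $|p|\lesssim\sqrt d$, then for every vector $\delta$,*
$$\|\psi(pz+\delta z)-\psi(pz)\|_{\rm gate}\lesssim|\delta|.$$

*Proof.* First take any smooth Lipschitz function $\varphi$ and any vector $v$. Put $\tau=\|vz\|_*/\sqrt d\lesssim|v|/\sqrt d$. By Taylor's formula,

$$\varphi(u)-\varphi(0)=\varphi'(0)u+\int_0^\tau\big[\varphi''(t)(u-t)_++\varphi''(-t)(-u-t)_+\big]dt+e(u),$$

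with $|e(u)|\le2\|\varphi'\|_\infty(|u|-\tau)_+$. For $t\le\tau$, the function $\pm vz-t$ is a linear form in $z$ with weight at most $|v|+t\sqrt d\lesssim|v|$. Using $u=u_+-(-u)_+$ and the last inequality in (2), we obtain

$$\|\varphi(vz)-\varphi(0)\|_{\rm gate}\lesssim|v|\Big(\|\varphi'\|_\infty+\int_{-\tau}^\tau|\varphi''|\Big).\tag{6}$$

If $|\delta|\ge\sqrt d$, the lemma follows by applying (6) to $p+\delta$ and to $p$.

Otherwise, we may assume $\eta=|\delta|/\sqrt d\in(0,1)$. Put $u=pz$ and $u'=\delta z/\eta$. By (2), there is $T\lesssim1$ such that

$$\|(|u|-T)_+\|_2+\|(|u'|-T)_+\|_2\lesssim\sqrt d.$$

The difference to be bounded is $\eta H(u,u')$, where

$$H(a,a')=a'\int_0^1\psi'(a+t\eta a')\,dt.$$

Multiply $H$ by a smooth cutoff equal to $1$ on $[-T,T]^2$ and supported in $[-T-1,T+1]^2$. Call the result $\tilde H$. Then $|H-\tilde H|\lesssim(|a|-T)_++(|a'|-T)_+$, so replacing $H$ by $\tilde H$ costs $\lesssim\sqrt d$ in $\ell^2$.

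We now use the Fourier argument of Barron (1993). The Fourier transform of $\tilde H$ is $\lesssim(1+|\omega|)^{-6}$. By (6) and $\|1\|_{\rm gate}\le\sqrt d$, the cosine and sine of $\omega_1u+\omega_2u'$ have gate norm $\lesssim\sqrt d(1+|\omega|)^2$. Integrating over $\omega\in\mathbb R^2$ gives $\|\tilde H(u,u')\|_{\rm gate}\lesssim\sqrt d$. Multiplying by $\eta$ proves the lemma. ∎

### B.3 One Layer

**Lemma 4.** *Let $\Psi$ be carried by $z$. Let $W$ be standard Gaussian with $M$ rows, where $N\le M\le d^{c_0}$. Let $\psi_1,\dots,\psi_M$ be uniformly regular with $c_{\psi_i}=0$. They may depend on $W$, but only through $W\bar\Phi$ for a fixed vector $\bar\Phi$. Put*
$$F=M^{-1/2}\big(\psi_i(W_i\Psi)\big)_{i\le M}.$$
*For $1\le B\le N$, with probability at least $1-2e^{-B}$ there is a matrix $U$ such that*
$$\|U\|_F^2\lesssim B\qquad\text{and}\qquad\|F\|_{z^+}\lesssim1,\qquad\text{where }z^+=\big(z,(Uz)_+/\sqrt M\big).$$

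*Proof.* **Step 1: average out the weak directions.** A similar split into active and lazy directions is used by Vaintrob and Hänni (2026).

Let $\Pi$ project onto the span of $\bar\Phi$ and the left singular vectors of $\Psi$ with singular value above $2\|\Psi\|_z$. By Lemma 1, $\operatorname{rank}\Pi\lesssim d$. By construction, $\|(I-\Pi)\Psi\|_{\rm op}\lesssim1$.

Put $\theta(x)=|(I-\Pi)\Psi(x)|^2$ and $\psi^\theta(u)=\mathbb E\psi(u+\sqrt\theta G)$. For any matrix $V$, define

$$\bar F(V)=M^{-1/2}\big(\psi_i^\theta(V_i\Pi\Psi)\big)_{i\le M}.$$

Condition on $W\Pi$, which fixes the $\psi_i$. The rows of $\sqrt M(F-\bar F(W))$ are then independent and centered. Each is a $\Lambda$-Lipschitz function of $W_i(I-\Pi)$, and hence is $\Lambda$-sub-Gaussian. Since $n\le M$, a net argument gives $\|F-\bar F(W)\|_{\rm op}\lesssim1$, except with probability $e^{-M}$.

**Step 2: typical weights add no features.** Let $W'$ be standard Gaussian. We bound $\bar F(W')$ simultaneously for all centered, uniformly regular families $(\psi_i)$.

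Let $e_\omega$ be either of the functions with $e_\omega(0)=e'_\omega(0)=0$ and $e_\omega''(u)=\cos\omega u$ or $\sin\omega u$. Integrals over $\omega$ include both choices. Fourier inversion of $\psi_i''$, together with $c_{\psi_i}=0$, gives

$$\psi_i(u)=\psi_i'(0)u+\int\alpha_i(\omega)\big(e_\omega(u)-c_{e_\omega}\big)d\omega,\qquad|\alpha_i(\omega)|\lesssim(1+|\omega|)^{-8}.$$

Put $F_e=M^{-1/2}(e(W_i'\Psi)-c_e)_i$. Gaussian maximal bounds give

$$\mathbb E\max_i\|e_\omega(W_i'\Psi)-c_{e_\omega}\|_2^2\lesssim(1+\omega^2)^2n.$$

Lemma 2 and (3) therefore give $\mathbb E\|F_{e_\omega}\|_z\lesssim1+\omega^2$. Likewise $\mathbb E\|F_{\rm id}\|_z\lesssim1$. By Jensen's inequality, the same bounds hold for $\bar F_e=\mathbb E[F_e\mid W'\Pi]$.

Multiplying rows by scalars of modulus at most $\alpha$ multiplies $\|\cdot\|_z$ by at most $\alpha$. Hence

$$\sup_{(\psi_i)}\|\bar F(W')\|_z\lesssim\|\bar F_{\rm id}\|_z+\int(1+|\omega|)^{-8}\|\bar F_{e_\omega}\|_z\,d\omega,$$

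and the right-hand side has expectation $\lesssim1$.

By (1), $\Pi\Psi=Az+R$, where $A$ and $R$ have operator norm $\lesssim1$ and rank $\lesssim d$. Consequently there is a set $\mathcal T$ of Gaussian measure at least $1/2$ on which

$$\sup_{(\psi_i)}\|\bar F(W')\|_z\lesssim1,\qquad\max_i\big(|W_i'A|+\|W_i'R\|_2\big)\lesssim\sqrt d,\qquad\max_i\|W_i'R\|_\infty\lesssim1.$$

By isoperimetry, except with probability $e^{-B}$, we have $W=W'+\Delta$ with $W'\in\mathcal T$ and $\|\Delta\|_F^2\le4B$.

**Step 3: the displacement is a sum of gates.** We first show that $\theta$ is nearly constant. We have $\theta=q-\langle\Pi,\Psi\otimes\Psi\rangle$. By Lemma 1, the feature map $x\mapsto\Psi(x)\otimes\Psi(x)$ has kernel at most $\Lambda(\mathbf 1/d+I)$. By (1), $\langle\Pi,\Psi\otimes\Psi\rangle$ is a constant plus a function of $\ell^2$ norm $\lesssim\|\Pi\|_F\lesssim\sqrt d$. Thus the average $\bar\theta$ of $\theta$ over $X$ satisfies

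$$\|\theta-\bar\theta\|_2\lesssim\sqrt d,\qquad\|\theta-\bar\theta\|_\infty\lesssim1.$$

Let $D_i$ be row $i$ of $\sqrt M(\bar F(W)-\bar F(W'))$, with the given $\psi_i$ in both terms. Put $p_i=W_i'A$ and $\delta_i=\Delta_iA$, and define

$$D_i^0=\psi_i^{\bar\theta}(p_iz+\delta_iz)-\psi_i^{\bar\theta}(p_iz).$$

The derivative $(\psi_i^\theta)'(u)$ is $\lesssim1$ and is $\Lambda$-Lipschitz in $(u,\theta)$. So, pointwise on $X$,

$$|D_i-D_i^0|\lesssim|\Delta_iR|+|\delta_iz|\big(|W_i'R|+|\theta-\bar\theta|\big).$$

By (2), $\|D_i-D_i^0\|_2\lesssim|\Delta_i|$. The function $\psi_i^{\bar\theta}$ is regular, so Lemma 3 gives $\|D_i\|_{\rm gate}\lesssim|\Delta_i|$.

**Step 4: assemble the gates.** Write $D_i=\sum_j\pm(v_{ij}z)_++e_i$ with $v_{ij}\ne0$, where $t_i=\sum_j|v_{ij}|$ and $\|e_i\|_2$ are both $\lesssim|\Delta_i|$. Let $U$ have the rows $U_{ij}=\sqrt{t_i/|v_{ij}|}\,v_{ij}$. Then $\|U\|_F^2=\sum_it_i^2\lesssim B$, and

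$$D_i-e_i=\sum_j\pm\sqrt{|v_{ij}|/t_i}\ (U_{ij}z)_+.$$

The coefficient vectors have norm at most $1$, and their supports are disjoint for different $i$. Therefore

$$\|\bar F(W)-\bar F(W')\|_{z^+}\le1+\Big(\frac1M\sum_i\|e_i\|_2^2\Big)^{1/2}\lesssim1.$$

Since $\|\cdot\|_{z^+}\le\|\cdot\|_z$, Steps 1 and 2 complete the proof. ∎

### B.4 Induction over Layers

We show that $\Phi_l=\bar\Phi_l+\Psi_l$, where $\bar\Phi_l$ does not depend on $x$ and $\Psi_l$ is carried by a stream of hidden energy $\lesssim B$. For $l=0$, take $\bar\Phi_0=0$, so that $q=1$.

Condition on the layers before $l$ and on $b^l$. Write $\Psi=\Psi_{l-1}$, $W=W^l$ and $M=N_l$. Set

$$\beta_i=b_i^l+W_i\bar\Phi_{l-1},\qquad\psi_i(u)=\sigma(\beta_i+u)-\mathbb E\sigma(\beta_i+\sqrt{\bar q}\,G).$$

These functions are regular uniformly in $\beta_i$, and $|\psi_i(u)|\lesssim1+|u|$. Let $\Psi_l$ be the map $F$ of Lemma 4. Then $\Phi_l-\Psi_l$ is constant in $x$, and the lemma bounds $\Psi_l$. It remains to control

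$$|\Psi_l|^2=\frac1M\sum_i\psi_i^2(W_i\Psi).$$

Choose $1\le T\lesssim1$ such that $\max_i\|W_i'\Psi\|_\infty\le T$ has Gaussian probability at least $1/2$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-2T,2T]$ and supported in $[-3T,3T]$.

The functions $\chi\psi_i^2$ are regular. Apply Lemma 4 to their centered versions, and multiply the resulting map by the unit vector $M^{-1/2}(1,\dots,1)$. With a second set of gates, this gives

$$\Big\|\frac1M\sum_i(\chi\psi_i^2)(W_i\Psi)-\bar q_l\Big\|_{z^+}\lesssim1,\qquad\bar q_l=\frac1M\sum_ic_{\chi\psi_i^2}\ge0.$$

For the remainder, isoperimetry gives $W=W'+\Delta$ with $\max_i\|W_i'\Psi\|_\infty\le T$ and $\|\Delta\|_F^2\le4B$. Wherever $|W_i\Psi|>2T$, we have $|\Delta_i\Psi|\ge|W_i\Psi|/2\ge1$. Hence

$$\Big\|\frac1M\sum_i\big((1-\chi)\psi_i^2\big)(W_i\Psi)\Big\|_2\lesssim\frac1M\sum_i\|\Delta_i\Psi\|_4^2\lesssim1.$$

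Stacking the two sets of gates gives $U_l$ and completes the induction. Each layer fails with probability at most $5e^{-B}$.

Finally, (4) gives $|\bar\Phi_l|\lesssim1$, except with probability $e^{-N}$. Thus

$$K_l\preceq(1+2|\bar\Phi_l|^2)\mathbf 1+2\Psi_l^\top\Psi_l\preceq\Lambda(\mathbf 1+Z_l+I).\qquad∎$$

We record one consequence. We have $K_l(x,x)=1+|\bar\Phi_l|^2+2\bar\Phi_l\cdot\Psi_l+|\Psi_l|^2$. Take $B=N$ and use Lemma 1. Except with prior probability $Ce^{-N}$, every diagonal $q(x)=K_l(x,x)$ satisfies

$$1\le q\le C,\qquad\|q-\bar q\|_*\lesssim1\quad\text{for some constant }\bar q\in[1,C].\tag{7}$$

We may place $\bar q$ in $[1,C]$ because clipping it to that interval only decreases $|q-\bar q|$.

## C Realizing a Stream by Specialization: Proof of Theorem 2(b)

We have $Z_0\preceq K_0$. For the inductive step, write $K=K_{l-1}$, $z=z_{l-1}$ and $M=N_l$. Assume that $Z\preceq\Lambda(K+I)$ and that the diagonal $q$ of $K$ satisfies (7).

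Under the prior, the pre-activations of layer $l$ are independent centered Gaussians with covariance $K$. We construct a different law $\nu$ for them, with relative entropy $\lesssim B$, under which $Z_l\preceq\Lambda(K_l+I)$ is likely.

### C.1 Lazy Neurons Transmit the Stream

Leave $\lceil M/2\rceil$ neurons at their prior. Since $\sigma$ is not constant, at each variance in $[1,C]$ it has a nonzero Hermite coefficient of positive order. By compactness, there is $1\le j\le C$ such that $\bar m=\mathbb E\sigma^{(j)}(\sqrt{\bar q}\,G)$ satisfies $|\bar m|\ge c$.

Put $m_j=\mathbb E\sigma^{(j)}(\sqrt qG)$, a function on $X$. The Hermite expansion and $K\succeq\mathbf 1$ give

$$\mathbb E\sigma(h)^{\otimes2}\succeq\frac1{j!}\,m_j^{\otimes2}\circ K^{\circ j}\succeq\frac1{j!}\,m_j^{\otimes2}\circ K.$$

By Lemma 1, (2) and (7), $\|z\operatorname{diag}(m_j-\bar m)\|_{\rm op}\lesssim1$. Therefore

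$$Z\preceq\Lambda(m_j^{\otimes2}\circ Z+I)\preceq\Lambda(\mathbb E\sigma(h)^{\otimes2}+I).$$

By (3), with probability at least $0.98$,

$$Z\preceq\Lambda(K_l+I).\tag{8}$$

### C.2 A Kink from Smooth Neurons

The following is a form of Calderón's reproducing formula. For a variance $q\in[1,C]$ and $b\in\mathbb R$, put

$$\varphi_q(u)=\mathbb E\big[\sigma(u+1+\sqrt qG)-\sigma(u+\sqrt qG)\big],$$
$$\rho_q(u)=\varphi_q(b+u)+\varphi_q(b-u)-2\varphi_q(b).$$

The function $\rho_q$ is even, and $|\rho_q|+|\partial_q\rho_q|\le C\min(u^2,1)$. Integration by parts gives

$$\gamma(q,b):=\int_0^\infty\frac{\rho_q(t)}{t^2}\,dt=\int_0^\infty\frac{\varphi_q'(b+t)-\varphi_q'(b-t)}t\,dt.$$

As a function of $b$, this is a multiple of the Hilbert transform of the nonzero Schwartz function $\varphi_q'$. It therefore does not vanish identically. By compactness, we may fix $|b|\le C$ with $|\gamma(\bar q,b)|\ge c$.

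The function $\gamma$ is Lipschitz in $q$, and a change of variables gives

$$\int_1^d\rho_q(tu)\,\frac{dt}{t^2}=\gamma(q,b)\,|u|+O(u^2+1/d).\tag{9}$$

### C.3 Specialized Neurons Supply the Gates

For each nonzero row $U_i$ of $U_l$, put $u_i=U_iz/|U_i|$. Since $u_i^{\otimes2}\preceq\Lambda(K+I)$, (1) gives $u_i=\mu_i+e_i$. Here $\|e_i\|_2\lesssim1$, and $\mu_i$ is a linear form in $(1,\Phi_{l-1})$ with weight $\lesssim1$. Thus $\|\mu_i\|_*\lesssim1$. Moreover, shifting a pre-activation by $t\mu_i$ plus a bounded constant costs relative entropy $\lesssim1+t^2$.

Form $J=\lfloor M/12\rfloor$ groups of six from the remaining neurons. Each group independently draws a role $(i,t)$, with $t\in[1,d]$, from the measure $J^{-1}|U_i|^2t^{-3}dt$. This measure has mass at most $B/(2J)\le1$. With the remaining probability, the group stays at its prior.

A group with role $(i,t)$ keeps its covariance and receives the six means

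$$b+s+\varepsilon t\mu_i,\qquad s\in\{0,1\},\quad\varepsilon\in\{-1,0,1\}.$$

This defines $\nu$. By convexity, its relative entropy with respect to the prior is

$$\mathrm{KL}\lesssim\sum_i|U_i|^2\int_1^dt^2\,t^{-3}\,dt\lesssim B.$$

For each group, let $\phi$ be the combination of its six activations obtained by taking a first difference in $s$ and a second difference in $\varepsilon$. Given the role, $\phi$ has mean $\rho_q(t\mu_i)$.

Because $\sigma$ is Lipschitz, the first difference is bounded in terms of the Gaussian fluctuations alone, whatever the size of $t\mu_i$. So the expected maximum of $\|\phi\|_2^2$ over the groups is $\lesssim n$. The sum of $\phi^{\otimes2}$ over the groups is at most $12MK_l$. By (3), with probability at least $0.98$,

$$\mathbb E\phi^{\otimes2}\preceq\Lambda(K_l+I).$$

Put $g_i=\int_1^d\rho_q(t\mu_i)t^{-2}dt$. Jensen's inequality and Cauchy–Schwarz give

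$$\mathbb E\phi^{\otimes2}\succeq\frac1J\sum_i|U_i|^2\int_1^d\rho_q(t\mu_i)^{\otimes2}\,\frac{dt}{t^3}\succeq\frac1{J\log d}\sum_i|U_i|^2g_i^{\otimes2}.$$

By (9), (7) and (2),

$$\big\|g_i-\gamma(\bar q,b)|u_i|\big\|_2\lesssim\|(q-\bar q)\mu_i\|_2+\|\mu_i^2\|_2+\sqrt n/d+\|e_i\|_2\lesssim1.$$

Since $B\le M$, it follows that $M^{-1}\sum_i|U_iz|^{\otimes2}\preceq\Lambda(K_l+I)$. We also have $M^{-1}\sum_i(U_iz)^{\otimes2}\preceq Z$ and $u_+=(u+|u|)/2$. Together with (8), this gives $Z_l\preceq\Lambda(K_l+I)$ with $\nu$-probability at least $1/2$.

By data processing, an event of $\nu$-probability at least $1/2$ has prior probability at least $\frac14e^{-2\mathrm{KL}}\ge e^{-\Lambda B}$. Let $\pi_l$ be the prior probability of success through layer $l$. Allowing for the failure of (7),

$$\pi_l\ge e^{-\Lambda B}(\pi_{l-1}-Ce^{-N}).$$

Since $B\le N/\Lambda$, this proves the claim. ∎

## D From the Prior to the Posterior: Proof of Theorem 1

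Draw $n$ inputs. The first $P$ form the training set, and the remaining $n-P\ge n/2$ are test points. Let $\Theta$ denote the hidden parameters, and let $K$ be $K_{L-1}$ restricted to the training set.

Integrating out the readout, the posterior of $\Theta$ has density proportional to $e^{-(Q+D)/2}$ with respect to the prior, where

$$Q=y(K+\kappa I)^{-1}y^\top\lesssim P,\qquad D=\log\det(I+K/\kappa)\ge0.$$

Given $\Theta$, the posterior mean is the ridge predictor $f_\Theta=\hat b+\hat w\cdot\Phi_{L-1}$. It satisfies

$$\hat b^2+|\hat w|^2+\frac1\kappa\sum_{\mu\le P}(f_\Theta-y)^2(x_\mu)=Q.\tag{10}$$

### D.1 Negligible Events

As in Rubin et al. (2025), Jensen's inequality bounds the posterior density by $e^{\Lambda P}$. Here we use $D\le\operatorname{tr}K/\kappa$.

Fix $B_1=\Lambda P\le N$, with $\Lambda$ large enough that:

- the posterior density is at most $e^{B_1/2}$;
- $e^{-B_1/2}\le d^{-10}$;
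- the probability in Theorem 2(b) is at least $e^{-B_1/2}$ for all $B\le P$.

An event of prior probability at most $Ce^{-B_1}$ then has posterior probability at most $Cd^{-10}$.

By (4) and Hölder's inequality, the posterior mean of $K_{L-1}(x,x)^2$ is at most $C$, for every $x$ and every dataset. Since $f_\Theta(x)^2\le QK_{L-1}(x,x)$, the error at any point has fourth moment $\lesssim P^2\le d^4$. Events of joint probability at most $Cd^{-10}$ therefore contribute $\lesssim d^{-3}\le1/P$ to the mean squared error and to $\mathbb EQ/P$. We discard such events, including the failure of Lemma 1.

### D.2 The Determinant Is Nearly Constant

Let $D_l$ be the prior expectation of $D$ given the features $\Phi_l$ on the training set. Thus $D_{L-1}=D$, and $D_0$ does not depend on $\Theta$.

We have $D=\sum_j\log(1+s_j^2/\kappa)$, where the $s_j$ are the at most $P$ singular values of the feature matrix $(1,\Phi_{L-1})$. So $D$ is $C\sqrt P$-Lipschitz in Frobenius norm.

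Passing two feature matrices through the same random layer multiplies their mean squared Frobenius distance by at most $C$. This is the coupling used by Basteri and Trevisan (2024). Hence each $D_l$ is $C\sqrt P$-Lipschitz in $\Phi_l$.

If $K_{l-1}$ has diagonal at most $C$, its operator norm on the training set is at most $CP$. Then $D_l$ is $CP/\sqrt N$-Lipschitz in $(b^l,W^l)$, and its conditional mean is $D_{l-1}$. By Gaussian concentration and (4), except with prior probability $Ce^{-B_1}$,

$$|D-D_0|\le\eta P,\qquad\eta=C\sqrt{B_1/N}\lesssim\sqrt{P/N}.\tag{11}$$

### D.3 A Cheap Circuit Makes $Q$ Small

Let $g$ be a circuit with $E(g)\le B\le P$. On the event of Theorem 2(b), we have $g^{\otimes2}\preceq\Lambda B(K+I)$ on the training set. Therefore

$$Q\le Q_0:=\Lambda\Big(B+\sum_{\mu\le P}(g-y)^2(x_\mu)\Big).$$

The intersection of that event with (11) has prior probability at least $\frac12e^{-\Lambda B}$. Using it to bound the normalizing constant from below, we get

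$$\Pr\nolimits_{\rm post}\big[Q>t\text{ and (11) holds}\big]\le2\exp\Big(\Lambda B+\eta P+\frac{Q_0-t}2\Big).$$

Integrate over $t$, average over the data, and optimize over $g$. This yields

$$\mathbb EQ/P\lesssim\mathcal A(B)+B/P+\sqrt{P/N}.\tag{12}$$

### D.4 Uniform Convergence for Circuits

Apply Theorem 2(a) with budget $B_1$. By (10) and (1), outside a negligible event,

$$f_\Theta=g_\Theta+e_\Theta\quad\text{on }X,\qquad\|e_\Theta\|_2^2\lesssim Q.\tag{13}$$

Here $g_\Theta$ is a circuit with hidden energy at most $\Lambda B_1$ and with $a_0^2+|a|^2\le\Lambda Q$.

For $t\ge1$, let $\mathcal H_t$ be the convex hull of all circuits with hidden energy at most $\Lambda B_1$ and $a_0^2+|a|^2\le\Lambda t$. We bound its worst-case Rademacher complexity $\mathfrak R_m$ by the peeling argument of Neyshabur et al. (2015).

Let $\mathcal F_l$ consist of the functions $vz_l$ with $|v|\le1$, over all such streams. By Cauchy–Schwarz,

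$$\mathcal F_l\subset\mathcal F_{l-1}+\Lambda\operatorname{conv}\{\pm u_+:u\in\mathcal F_{l-1}\}.$$

Since $|z_0|\le\sqrt2$, the contraction principle gives $\mathfrak R_m(\mathcal H_t)\lesssim\sqrt{t/m}$. The same inclusion gives $\sup|g|\lesssim\sqrt t$ on $\mathcal H_t$.

We use Theorem 1 of Srebro et al. (2010) in the following form. Suppose the squared loss is bounded by $b$ on a class. Then, with probability at least $1-\delta$ over $m$ independent samples from any distribution, every member has population loss $\mathcal L$ and empirical loss $\hat{\mathcal L}$ with

$$\mathcal L\le2\hat{\mathcal L}+C\big(\mathfrak R_m^2\log^3m+b\log(1/\delta)/m\big).$$

Take $m\le n$ and a union bound over dyadic $t$. Except with probability $d^{-10}$,

$$\mathcal L(g)\le2\hat{\mathcal L}(g)+\Lambda t/m\qquad\text{for all }1\le t\lesssim P\text{ and }g\in\mathcal H_t.\tag{14}$$

### D.5 Proof of (a)

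By exchangeability, we may regard the training indices as a uniformly random $P$-subset of $[n]$. Generate this subset by drawing $P$ indices with replacement and completing the set at random. Except with probability $d^{-10}$, no index is drawn more than $C\log d$ times.

Apply (14) to the uniform distribution on $X$, with $m=P$ and $t=Q+1$. Using (10) and (13),

$$\frac1n\sum_{\mu\le n}(g_\Theta-y)^2(x_\mu)\lesssim\frac1P\Big(\sum_{\mu\le P}(g_\Theta-y)^2(x_\mu)+Q+1\Big)\lesssim\frac{Q+1}P.$$

By (13), the same bound holds for $f_\Theta$. The test points are independent of $f_\Theta$, so taking expectations gives

$$\mathbb E\|f_\Theta-y\|_{L^2}^2\lesssim(\mathbb EQ+1)/P.\tag{15}$$

Since $\bar f$ is the posterior average of $f_\Theta$, Jensen's inequality and (12) prove (a). ∎

### D.6 Proof of (b)

Since $\mathcal A$ is nonincreasing, it suffices to treat $k\le n$. Following Maurey's sampling argument, draw $\Theta_1,\dots,\Theta_k$ independently from the posterior and put $f^{(k)}=k^{-1}\sum_jf_{\Theta_j}$. By (15) and $Q\lesssim P$,

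$$\mathbb E\|f^{(k)}-y\|_{L^2}^2\le\mathcal R(P)+\Lambda/k.$$

By Markov's inequality and a union bound, the following hold together with positive probability:

- the mean squared error of $f^{(k)}$ on the test points is at most $2\mathcal R(P)+\Lambda/k$;
- every $\Theta_j$ satisfies (13);
- (14) holds for the test points and the input distribution.

On this event, let $g=k^{-1}\sum_jg_{\Theta_j}\in\mathcal H_{\Lambda P}$. Since $\|g-f^{(k)}\|_2^2\lesssim P$ on $X$, (14) gives

$$\|g-y\|_{L^2}^2\le8\mathcal R(P)+\Lambda(1/k+P/n).$$

Running the $k$ streams side by side represents $g$ as a single circuit of energy $\lesssim kP$. ∎

## E Energies of the Examples: Proof of Theorem 3

Let $P_*\le n$ be the claimed threshold. It suffices to prove

$$\mathcal A(\Lambda P_*)\le1/d\qquad\text{and}\qquad\mathcal A(P_*/\log d)\ge c.$$

Theorem 1(a) then gives the upper bound on $\mathcal R$. Theorem 1(b), with a sufficiently large polylogarithmic $k$, gives the lower bound. Clipping does not affect these estimates, so we work with the unclipped targets.

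### E.1 Upper Bounds

Consider a ReLU network on $(1,x)$ with $j$ hidden layers, and let $R$ be the product of the Frobenius norms of its weight matrices. Place its hidden layers at positions $l_1<\dots<l_j$ of a stream, and rescale them using homogeneity. The resulting circuit has energy

$$(j+1)\big(R^2d\,N_{l_1}\cdots N_{l_j}\big)^{1/(j+1)}.$$

Suppose a function and its first two derivatives are $\lesssim1$ on $[-T,T]$, where $T\lesssim1$. By Taylor's formula, it is approximated there to any accuracy by a finite sum $\sum_i\pm(\alpha_iu+\beta_i)_+$ with $\sum_i(|\alpha_i|+|\beta_i|)\lesssim1$.

Apply this to $u^3-3u$, $u^2$ and $\sin u$. The event $\|x\|_\infty>\log d$ contributes less than any power of $1/d$ to the error. We obtain:

- for (i), one hidden layer with $R\lesssim1$;
- for (ii), one hidden layer with $R\lesssim\sqrt r$;
- for (iii), two hidden layers with $R\lesssim1$.

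Using the narrowest layers gives the three upper bounds.

### E.2 Lower Bounds

Let $g$ have energy at most $B\le n$. Write $g$ as an affine function plus $g'$, where $g'$ is the readout of the gates. Suppose a seminorm satisfies

$$\mathcal N(u_+)\le C\mathcal N(u),\qquad\mathcal N(vz_0)\le C|v|/\sqrt d.$$

Then (5) gives

$$\sum_{i\text{ in layer }l}\mathcal N(s_i)^2\le\frac{CB}{N_ld},\qquad\mathcal N(g')\le\frac{CB}{\sqrt{Nd}}.\tag{16}$$

**Target (i).** Take $\mathcal N=\|\cdot\|_{L^2}$. For $B=P_*/\log d$, the circuit is within $o(1)$ of an affine function. The target is at distance $\sqrt6-o(1)$ from the affine functions.

**Target (ii).** Let $\xi$ be standard Gaussian in $\mathbb R^d$ and put $x=\sqrt d\,\xi/|\xi|$. For continuous piecewise affine $u$, define

$$\mathcal N(u)=\sum_{i\le d}\mathbb E|\partial_i^2u(\xi)|+\mathbb E|\xi\cdot\nabla u(\xi)|+\sqrt d\,\|u(\xi)-u(x)\|_{L^2}.$$

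The second derivatives are measures, integrated against the Gaussian density. Direct calculation gives $\mathcal N(vz_0)\le C|v|/\sqrt d$.

The last two terms do not increase under $u\mapsto u_+$. Along any line, every concave kink of $u_+$ is also a kink of $u$ of the same size. Hence $|\partial_i^2u_+|\le\partial_i^2u_++2|\partial_i^2u|$. Gaussian integration by parts gives $\sum_i\mathbb E\partial_i^2u_+=\mathbb E\,\xi\cdot\nabla u_+$. Therefore $\mathcal N(u_+)\le2\mathcal N(u)$, and (16) applies.

The target is homogeneous of degree two and orthogonal to affine functions. Also, $|\xi|$ is independent of $x$, with $\mathbb E|\xi|^2=d$. So $\langle g,y\rangle=\mathbb E[g'(x)y(\xi)]$. Replacing $g'(x)$ by $g'(\xi)$ and integrating by parts twice,

$$|\langle g,y\rangle|\le\mathcal N(g')\Big(\frac2{\sqrt d}+\frac1{\sqrt r}\Big)\le\frac{CB}{\sqrt{Ndr}}.$$

This is $o(1)$ for $B=P_*/\log d$, whereas $\|y\|_{L^2}^2=4d/(d+2)$.

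**Target (iii).** Oscillating functions of a quadratic form are the usual source of depth separation (Eldan and Shamir, 2016; Parkinson et al., 2024).

Let $\tilde g$ be obtained from $g$ by deleting all connections between gates. Each gate changes by at most the input it loses, divided by $\sqrt{N_l}$. By (16) in $L^2$,

$$\|g-\tilde g\|_{L^2}^2\le B\sum_l\frac B{N_l}\sum_{l'<l}\frac{CB}{N_{l'}d}\le\frac{CB^3}{NN'd}.$$

This is $o(1)$ for $B=P_*/\log d$. For $L=2$, we have $g=\tilde g$ for every $B$. It remains to show that $\tilde g$ is far from $y$.

We can write

$$\tilde g=a_0+\sum_j\pm\big(v_j\cdot(1,x)\big)_+,\qquad\sum_j|v_j|\le C\sqrt{B/d}\le C\sqrt d.$$

Fix a unit vector $v$. The functions $y$ and $(v\cdot(1,x))_+$ together depend on at most $m+1$ orthonormal coordinates of $x$. The law of those coordinates is within total variation distance $Cm/d$ of a standard Gaussian (Diaconis and Freedman, 1987).

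For Gaussian inputs, rotate the first $m$ coordinates so that the ReLU involves only one of them. Integrating out the other $m-1$ gives a factor of modulus

$$|\mathbb Ee^{iG^2}|^{m-1}=5^{-(m-1)/4}\le C/d.$$

Truncating the ReLU at $\log d$ transfers this estimate to the sphere:

$$\big|\operatorname{Cov}\big(y,(v\cdot(1,x))_+\big)\big|\lesssim1/d.$$

The same comparison gives $\operatorname{Var}y=\frac12+o(1)$. Thus $|\operatorname{Cov}(y,\tilde g)|\lesssim d^{-1/2}$, and $\|y-\tilde g\|_{L^2}^2\ge\frac12-o(1)$.

This proves (iii). It also gives $\mathcal A(n)\ge c$ for $L=2$, and Theorem 1(b) then yields the final assertion. ∎
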